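\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\head}[1]{\medskip\textbf{\emph{#1:}}}

\begin{document}
\title{Capacity Regions of $K$-Receiver Gaussian Broadcast Channels with Transitive or Star-Shaped Message Side Information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the scalar Gaussian broadcast channel with private messages, distinct noise levels and receiver message side information. For any number $K$ of receivers, we determine the capacity region for two families of configurations. In the first, a relation read off from the side information and the noise order is transitive. Every partial order on the receivers arises in this way, and superposition of network-coded layers is optimal. In the second, the message of one receiver is known to an arbitrary set of receivers, that receiver knows an arbitrary set of messages of weaker receivers, and there is no other side information. Here capacity is achieved by time sharing among dirty-paper codes tuned to auxiliary noise levels. Both converses represent the mutual informations of an arbitrary code as areas of planar sets. For $K=3$, the method and earlier results together cover all 64 configurations.
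\end{abstract}

\section{Introduction}
The receivers of a broadcast often hold some of each other's messages in advance, because they have sent them on an uplink, overheard them or cached them. We ask how much this side information enlarges the capacity region of a Gaussian broadcast channel.

For two receivers the answer is due to Wu \cite{wu}; see also \cite{ks}. For any number of receivers it is known when everyone decodes every message \cite{tuncel}. With three receivers and private messages there are 64 configurations, and Yoo, Liu and Xue \cite{ylx} found their capacity regions within a constant gap. Sima and Chen \cite{sc} combined network coding with Gelfand-Pinsker coding and obtained inner and outer bounds that meet in 46 configurations. Asadi, Ong and Johnson \cite{aoj} settled 52, which is the best published result we know of. These exact results are obtained case by case and are limited to three receivers.

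This paper treats any number $K$ of receivers. We find the capacity region of every \emph{transitive} configuration (Definition 1 and Theorem 3) and of every \emph{star} whose center knows no message of a stronger receiver (Definition 2 and Theorem 4). The first family yields at least $2^{\lfloor K^2/4\rfloor}$ different capacity regions. The second allows any interleaving of receivers that know the center's message with receivers that do not. Such an interleaving is present in all the cases left open in \cite{aoj}, and Corollary 1 settles those cases as an application. For $K\ge4$ the two families do not exhaust all configurations.

We build on several known ideas. Sending the XOR of mutually known messages is the clique cover of Birk and Kol \cite{bk}. Dirty-paper layers \cite{costa} shared by several messages appear in \cite{ods,sc,aoj}. Our converses start from the I-MMSE relation \cite{gsv} and the single crossing property \cite{gwsv,bpps}, which those papers apply to broadcast channels without side information. The use of a conditional mutual information at an auxiliary noise level goes back to Ozarow \cite{ozarow}. Maximizing a utility at each power level is due to Tse and Hanly \cite{th}, and \cite{sc} uses it to analyze an inner bound. What we add is a planar picture of an arbitrary code, from which an optimal layered code can be read off in the transitive case. For stars, we show that minimizing the converse over the auxiliary noise levels produces the parameters of a matching dirty-paper code.

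\section{System Model}
Receiver $i\in\cI=\{1,\dots,K\}$ observes
\[
Y_i=X+Z_i,\qquad Z_i\sim\mathcal N(0,N_i),\qquad 0<N_1<\dots<N_K .
\]
The messages $W_i$ are independent and uniform, with rates $R_i$ in nats. Each codeword of length $n$ has energy at most $nP$, where $P>0$. Receiver $i$ wants $W_i$. As in \cite{sc}, we put $a_{ij}=1$ if it knows $W_j$ and $a_{ij}=0$ otherwise, with $a_{ii}=0$ and $\cO_i=\{j:a_{ij}=1\}$. The capacity region $\cC$ is the closure of the set of rate tuples achievable with vanishing average error probability. A receiver can imitate the channel of any weaker receiver by adding noise.

For an interval $L=[u,v]\subseteq[0,P]$ and $t>0$, write $|L|=v-u$ and
\[
c_t(L)=\frac12\log\frac{t+v}{t+u}=\int_L\frac{dz}{2(t+z)},\qquad
\phi_t(L)=\frac1{t+u}-\frac1{t+v}=\int_L\frac{dz}{(t+z)^2}.
\]

\head{Definition 1} For $j\ne i$, write $j\prec i$ if $a_{ij}=0$ and, in addition, $j<i$ or $a_{ji}=1$. The configuration is \emph{transitive} if $\prec$ is transitive. A \emph{clique} is a nonempty set $Q\subseteq\cI$ with $a_{ij}=1$ for all distinct $i,j\in Q$.

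For any two receivers, exactly one of the following holds: $i\prec j$, $j\prec i$, or $\{i,j\}$ is a clique.

\head{Definition 2} The configuration is a \emph{star} with center $h$ if $a_{ij}=1$ occurs only for $j=h$ or for $i=h<j$. For a star, put
\[
\cA=\{k>h:a_{kh}=1\},\qquad \cB=\{j>h:a_{jh}=0\},\qquad \cA_0=\{k\in\cA:a_{hk}=0\}.
\]

Averaged over the ensemble, the random codes below have i.i.d.\ Gaussian inputs of variance at most $P$. To meet the power constraint, replace codewords of energy above $n(P+\delta)$ by zero and append $\lceil n\delta/P\rceil$ zeros to every codeword. The added error probability vanishes, and the rate loss tends to zero with $\delta$.

\section{Gelfand-Pinsker Coding at an Auxiliary Noise Level}
Our building block is Costa's code with its coefficient tuned to a noise level $\tau$ that may differ from the true level $t$. Let $L=[v^-,v^+]$ with $|L|>0$, and let $v^+\le b^+\le P$. There is a unique interval $J=[b^-,b^+]$ with $\phi_\tau(J)=\phi_\tau(L)$, and it has $b^-\ge v^-$. Let $S,X,Z$ be independent centered Gaussians with variances $b^+-v^+$, $|L|$ and $v^-+t$. Put
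\[
\alpha=\frac{|L|}{v^++\tau},\qquad U=X+\alpha S,\qquad Y=S+X+Z,\qquad \rho=c_\tau(J)-c_\tau(L).
\]

\head{Lemma 1} For all $t,\tau>0$,
\begin{equation}\label{gp}
\Var(Y|U)=b^-+t,\qquad I(U;S)=\rho\ge c_t(J)-c_t(L).
\end{equation}
For every $R<c_t(J)-\rho$ there are random codes of rate $R$, whose encoder knows $S^n$, with the following properties.
\begin{enumerate}
\item For every fixed message and fixed state sequence $s^n$, the signal $U^n-\alpha s^n$ is i.i.d.\ $\mathcal N(0,|L|)$.
\item The decoder recovers the message and $U^n$ from $Y^n$ with vanishing error probability.
\end{enumerate}
\begin{IEEEproof}
First let $t=\tau$. Then $\operatorname{Cov}(U,Y)=\alpha\Var Y$, so $U-\alpha Y$ is independent of $Y$. Its variance is $(1-\alpha)|L|$. Hence
\[
\frac1{\Var(Y|U)}=\frac1{b^++\tau}+\frac{\alpha^2}{(1-\alpha)|L|}=\frac1{b^++\tau}+\phi_\tau(L)=\frac1{b^-+\tau}.
\]
Thus $I(U;Y)=c_\tau(J)$. Also $I(U;Y)-I(U;S)=-\frac12\log(1-\alpha)=c_\tau(L)$, which gives $I(U;S)=\rho$. Since $Z$ is independent of $(U,S+X)$, we get $\Var(Y|U)=b^-+t$ and $I(U;Y)=c_t(J)$ for every $t$. The inequality in \eqref{gp} is $I(U;Y)\le I(U;S)+I(U;Y|S)$.

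For the code we use the construction of Li and Anantharam \cite[proof of Theorem 2]{la}. Its codebook is a Poisson process. For every fixed message and state, the encoder selects from it a sequence with law exactly $P_{U|S}^n(\cdot|s^n)$. With $M$ messages, the decoder misses the pair consisting of the message and $U^n$ with probability at most
$\mathbb E\min\{1,Me^{\iota(U^n;S^n)-\iota(U^n;Y^n)}\}$, where $\iota$ is the information density. This tends to zero by the law of large numbers.
\end{IEEEproof}

\head{Remark 1} For $\tau=t$ the rate is Costa's $c_t(L)$. Other values of $\tau$ do not help the intended receiver, but they can make $U^n$ more informative to a stronger receiver that wants to learn the state.

\section{Inner and Outer Bounds on the Capacity Region}
We first give two achievable regions, and then prove a matching converse for each family.

\subsection{Inner Bounds Achieved by Layered Coding}

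\head{Theorem 1} Let $\cR_{\rm tr}$ be the set of nonnegative tuples satisfying, for all $i\in\cI$,
\begin{align}
R_i&\le\sum_{\ell\ge\ell_i}\ \sum_{Q\ni i}r_{\ell,Q},\label{tr1}\\
\sum_{Q\not\subseteq\cO_i}r_{\ell,Q}&\le c_{N_i}([q_{\ell-1},q_\ell]),\qquad \ell_i\le\ell\le K,\label{tr2}
\end{align}
for some $0\le q_0\le\dots\le q_K=P$, some $\ell_i\in\{1,\dots,K\}$, and some $r_{\ell,Q}\ge0$ indexed by $\ell\in\{1,\dots,K\}$ and cliques $Q$. Then $\cR_{\rm tr}\subseteq\cC$ for every configuration.
\begin{IEEEproof}
Scale all rates down slightly. Split $W_i$ into pieces of rate $r_{\ell,Q}$, one for each $\ell\ge\ell_i$ and $Q\ni i$. For each $(\ell,Q)$, form the XOR of the pieces with that label. The XORs with first label $\ell$ jointly index an independent Gaussian codebook of power $q_\ell-q_{\ell-1}$. The $K$ codewords are added.

Receiver $i$ decodes layers $K,K-1,\dots,\ell_i$ in turn, treating lower layers as noise. It already knows the XORs with $Q\subseteq\cO_i$, so \eqref{tr2} makes each step reliable. It then recovers its pieces, because it knows the messages of the other members of every clique containing $i$.
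\end{IEEEproof}

\head{Definition 3} A \emph{layering} of a star consists of numbers $\tau_j\ge N_j$, $j\in\cB$, and a division of $[0,P]$ into $K$ consecutive closed intervals, possibly single points. The intervals are labeled $L_1,\dots,L_K$ in any order subject to two rules: $L_1,\dots,L_h$ are the lowest, in this order, and the $L_j$ with $j\in\cB$ occur in increasing order of $j$.

Given a layering, lay intervals $J_j$, $j\in\cB$, end to end downward from $P$, in decreasing order of $j$, so that
\begin{equation}\label{balance}
\phi_{\tau_j}(J_j)=\phi_{\tau_j}(L_j).
\end{equation}
By induction this is possible, and each endpoint of $J_j$ is at least the corresponding endpoint of $L_j$. Let $J_h$ run from the lower end of $L_h$ to the lower end of the last $J_j$, or to $P$ if $\cB=\emptyset$. Put $\rho_j=c_{\tau_j}(J_j)-c_{\tau_j}(L_j)$.

\head{Theorem 2} For a star, let $\cR_{\rm st}$ be the closed convex hull of the nonnegative tuples that satisfy, for some layering,
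\begin{align}
R_i&\le c_{N_i}(L_i),&& i<h\ \text{ or }\ i\in\cA,\label{st1}\\
R_j&\le c_{N_j}(J_j)-\rho_j,&& j\in\cB,\label{st2}\\
R_h+\sum_{k\in\cA_0}R_k&\le c_{N_h}(J_h)+\sum_{j\in\cB}\rho_j.\label{st3}
\end{align}
Then $\cR_{\rm st}\subseteq\cC$.
\begin{IEEEproof}
By time sharing it suffices to treat one layering. Scale the rates down slightly and omit layers of length zero.

\emph{Auxiliary variables:} Let $X_i\sim\mathcal N(0,|L_i|)$ be independent and let $X=\sum_iX_i$. Let $V_i$ be the sum of the layers above $L_i$. For $j\in\cB$, in decreasing order, write $U_{>j}=(U_{j'}:j'\in\cB,\ j'>j)$ and set
\[
S_j=V_j-\mathbb E[V_j|U_{>j}],\qquad U_j=X_j+\frac{|L_j|}{\max L_j+\tau_j}\,S_j .
\]
The variables $S_j$, $X_j$, the lower layers and the vector $U_{>j}$ are independent. If $\Var(X|U_{>j})=\max J_j$, then $\Var S_j=\max J_j-\max L_j$, and Lemma 1 gives $\Var(X|U_{>j},U_j)=\min J_j$. By induction this holds for all $j\in\cB$. In particular $\Var(X|U_\cB)=\max J_h$ and $I(U_j;S_j)=\rho_j$.

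\emph{Codebooks and encoding:} All codes are drawn independently, and the layers are encoded from the top down.
\begin{itemize}
\item Layer $j\in\cB$ carries $W_j$ by Lemma 1, with state $S_j$, $\tau=\tau_j$ and $t=N_j$.
\item Layer $i$, for $i<h$ or $i\in\cA$, carries $W_i$ by Lemma 1, with state $V_i$ and $\tau=t=N_i$. For $i\in\cA$ there is a separate code for each value of $W_h$.
\item Layer $h$ is an i.i.d.\ Gaussian codeword indexed by $W_h$.
\end{itemize}
By property 1), each layer is i.i.d.\ Gaussian and independent of the messages and of all codes above it. So the sequences have exactly the joint law just defined. Moreover, for each code the lower layers act as independent Gaussian noise.

\emph{Decoding at receivers other than $h$:} A receiver in $\cA$ knows which code is in use. Hence \eqref{st1} suffices by Lemma 1. Receiver $j\in\cB$ first obtains $U^n_{>j}$ by imitating the weaker members of $\cB$. It subtracts $\mathbb E[V_j|U_{>j}]$ from each received symbol and decodes $(W_j,U_j^n)$. This succeeds under \eqref{st2}.

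\emph{Decoding at receiver $h$:} It obtains $U_\cB^n$ in the same way. Let $\tilde X=(X_k:k\in\cA\cup\{h\})$. For each candidate $(w_h,w_{\cA_0})$, it rebuilds the layers from the top down to $L_h$. In layers of $\cA\cup\{h\}$ it runs the encoder. In layer $j\in\cB$ it computes $S_j^n$ from the rebuilt layers and $U^n_{>j}$, and solves for $X_j^n$ using the decoded $U_j^n$. It accepts the candidate if the resulting $\tilde X^n$ satisfies
\[
\iota(\tilde X^n;U_\cB^n,Y_h^n)>n\gamma,\qquad \gamma=I(\tilde X;U_\cB,Y_h)-\delta .
\]
The true candidate is accepted with probability tending to one. A candidate with $w_h\ne W_h$ uses codes that played no part in the transmission. By property 1), its $\tilde X^n$ has the correct marginal law and is independent of $(U_\cB^n,Y_h^n)$. It is therefore accepted with probability at most $e^{-n\gamma}$. So $W_h$ is decoded reliably if $R_h+\sum_{k\in\cA_0}R_k<\gamma$.

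It remains to evaluate $\gamma$. The pair $(\tilde X,U_{>j})$ determines all layers above $L_j$ and is independent of $X_j$, while $U_j$ is independent of $U_{>j}$. Hence $I(\tilde X;U_j|U_{>j})=I(U_j;S_j)=\rho_j$. The pair $(\tilde X,U_\cB)$ determines all layers except $X_1,\dots,X_{h-1}$ and is independent of those. Hence $I(\tilde X;Y_h|U_\cB)=c_{N_h}(J_h)$. By the chain rule, $\gamma+\delta$ is the right side of \eqref{st3}.
\end{IEEEproof}

\head{Remark 2} Take the example of \cite{sc}: $P=10$, $(N_1,N_2,N_3)=(0.2,0.5,1)$, and $a_{13}=a_{31}=1$ only. The layering $L_2=[0,1]$, $L_3=[1,10]$, $\tau_2=0.5$ has $J_2=[0.2,10]$ and achieves $\frac12(\log10,\log3,\log5.5)$. With the same powers, the inner bound of \cite{sc} gives $\frac12(\log8.5,\log3,\log5.5)$.

\subsection{Matching Outer Bounds}
Fix any code of length $n$. Let $Y(t)=X^n+\sqrt t\,Z^n$ with $Z^n$ standard Gaussian. For $i\in\cS\subseteq\cI$ define
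\[
f_\cS(t)=\tfrac1nI(W_\cS;Y(t)|W_{\cS^c}),\qquad
d_{i,\cS}(t)=f_\cS(t)-f_{\cS\setminus\{i\}}(t)=\tfrac1nI(W_i;Y(t)|W_{\cS^c}),
\]
with $f_\emptyset=0$. Along a sequence of reliable codes, Fano's inequality and the independence of the messages give
\begin{align}
R_i&\le d_{i,\cS}(N_i)+o(1)&&\text{if }\cS\cap\cO_i=\emptyset,\label{fano}\\
0&\le d_{i,\cT}(t)-d_{i,\cS}(t)&&\text{if }i\in\cT\subseteq\cS.\label{sub}
\end{align}
On the strip of points $(z,s)\in(0,P]\times(0,\infty)$ we use the measure
\[
d\omega=\frac{dz\,ds}{2(z+s)^2},\qquad\text{for which}\qquad \omega(L\times[t,\infty))=c_t(L).
\]
The next lemma restates the single crossing property in terms of $\omega$.

\head{Lemma 2} There are nondecreasing functions $p_\cS:(0,\infty)\to[0,P]$, with $p_\emptyset=0$ and $p_\cT\le p_\cS$ for $\cT\subseteq\cS$, such that the sets $\Gamma_\cS=\{(z,s):0<z\le p_\cS(s)\}$ satisfy
\[
f_\cS(t)=\omega(\Gamma_\cS\cap\{s\ge t\})\qquad\text{for all }t>0 .
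\]
\begin{IEEEproof}
Let $\Sigma$ be the conditional covariance matrix of $X^n$ given $(Y(t),W_{\cS^c})$, and let $m_\cS(t)=\frac1n\mathbb E\operatorname{tr}\Sigma$. Linear estimation gives $m_\cS(t)\le Pt/(P+t)$. So the equation $m_\cS(t)=p_\cS(t)t/(p_\cS(t)+t)$ defines $p_\cS(t)\in[0,P]$. It is monotone in $\cS$ because conditioning reduces the estimation error.

Put $\gamma=1/t$. Applied for each value of $W_{\cS^c}$, the identities of \cite{gsv} and \cite[Lemma 3]{bpps} state that
\[
\frac{df_\cS}{d\gamma}=\frac{m_\cS}2,\qquad \frac{dm_\cS}{d\gamma}=-\frac1n\mathbb E\operatorname{tr}\Sigma^2 .
\]
If $X^n$ is a function of $W_{\cS^c}$, then $p_\cS=0$. Otherwise $m_\cS>0$, and the Cauchy-Schwarz inequality gives $dm_\cS/d\gamma\le-m_\cS^2$. Then $1/p_\cS=1/m_\cS-\gamma$ is nondecreasing in $\gamma$, so $p_\cS$ is nondecreasing in $t$. Finally,
\[
f_\cS(t)=\int_t^\infty\frac{m_\cS(s)}{2s^2}\,ds=\int_t^\infty\!\!\int_0^{p_\cS(s)}\frac{dz\,ds}{2(z+s)^2}.
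\]
\end{IEEEproof}

\head{Theorem 3} For every $K$ and every transitive configuration, $\cC=\cR_{\rm tr}$.
\begin{IEEEproof}
By Theorem 1 only the converse is needed. Let $\cE_i=\{j:j\prec i\}$ and
\[
\Delta_i=(\Gamma_{\cE_i\cup\{i\}}\setminus\Gamma_{\cE_i})\cap\{s\ge N_i\},\qquad z_i=p_{\cE_i}(N_i).
\]
Since $\cE_i\cup\{i\}$ is disjoint from $\cO_i$, \eqref{fano} gives $R_i\le\omega(\Delta_i)+o(1)$. Since $p_{\cE_i}$ is nondecreasing, $\Delta_i\subseteq\{z>z_i\}$.

If $j\prec i$, transitivity gives $\cE_j\cup\{j\}\subseteq\cE_i$, and therefore
\begin{equation}\label{inside}
\Delta_j\subseteq\Gamma_{\cE_i}.
\end{equation}
In particular $\Delta_j\cap\Delta_i=\emptyset$. So at every point the set $Q(z,s)=\{i:(z,s)\in\Delta_i\}$ is empty or a clique. Let $q_0,\dots,q_{K-1}$ be the numbers $z_i$ in nondecreasing order, let $q_K=P$, and choose $\ell_i$ with $q_{\ell_i-1}=z_i$. Define
\[
r_{\ell,Q}=\omega\{(z,s):q_{\ell-1}<z\le q_\ell,\ Q(z,s)=Q\}.
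\]
The right side of \eqref{tr1} is then $\omega(\Delta_i)$.

To check \eqref{tr2}, take a point with $z>z_i$ and $Q(z,s)\not\subseteq\cO_i$. It lies in some $\Delta_j$ with $a_{ij}=0$. If $j\ge i$, then $s\ge N_j\ge N_i$. If $j<i$, then $j\prec i$, and \eqref{inside} gives $p_{\cE_i}(s)\ge z>p_{\cE_i}(N_i)$, so again $s\ge N_i$. Hence the disjoint sets counted on the left of \eqref{tr2} lie in $(q_{\ell-1},q_\ell]\times[N_i,\infty)$, whose measure is the right side.

All parameters lie in a compact set that does not depend on $n$, since $r_{\ell,Q}\le c_{N_1}([0,P])$. Passing to a convergent subsequence removes the $o(1)$. The same argument applies to limits of achievable tuples.
\end{IEEEproof}

\head{Remark 3} Every partial order on $\cI$ occurs: set $a_{ij}=0$ exactly when $j=i$ or $j$ is below $i$. The orders with at most two levels already number at least $2^{\lfloor K^2/4\rfloor}$. Different orders have different capacity regions. Indeed, for $i<j$ the projection of $\cC$ on $(R_i,R_j)$ is the two-receiver region \cite{wu}. It has a curved boundary if $i\prec j$, is a trapezoid if $j\prec i$, and is a rectangle otherwise.

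A star fails to be transitive as soon as some $j\in\cB$ is stronger than some $k\in\cA$, since then $h\prec j\prec k$ but $a_{kh}=1$. For stars we bound weighted sums of rates. Let $\one_t$ be the indicator of $[t,\infty)$. For a finite linear combination $M$ of such functions, put
\[
\widehat M(z)=\int_0^\infty\frac{M(s)\,ds}{2(z+s)^2},\qquad\text{so that}\qquad\widehat{\one}_t(z)=\frac1{2(z+t)}.
\]

\head{Definition 4} A list $M_1,\dots,M_m$ of distinct functions of this kind is \emph{ordered} if $M_m\ge0$ and, for all $a<b$, there is $\theta\in(0,\infty]$ with $M_b\le M_a$ on $(0,\theta)$ and $M_b\ge M_a$ on $[\theta,\infty)$.

\head{Lemma 3} For an ordered list and any chain $\emptyset=\cS_0\subseteq\dots\subseteq\cS_m$,
\[
\sum_{a=1}^m\int_{\Gamma_{\cS_a}\setminus\Gamma_{\cS_{a-1}}}M_a(s)\,d\omega\le\int_0^P\max_a\widehat M_a(z)\,dz .
\]
Apart from finitely many $z$, the maximizing index is unique, and it is nondecreasing in $z$.
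\begin{IEEEproof}
As $M_m\ge0$, we may enlarge $\Gamma_{\cS_m}$ to the whole strip. Fix $z$, and let $a(s)$ be the least $a$ with $(z,s)\in\Gamma_{\cS_a}$. By Lemma 2, $a(s)$ is nonincreasing. Suppose it drops from $b$ to $a$ at $s_0$. If $s_0\le\theta$, replace the value $b$ by $a$ wherever it is taken. If $s_0>\theta$, replace $a$ by $b$. This keeps the function nonincreasing, removes a jump, and does not decrease $\int M_{a(s)}(s)\,ds/(2(z+s)^2)$. After finitely many steps the function is constant, so the original integral is at most $\max_a\widehat M_a(z)$. Now integrate over $z$.

For $a<b$, the difference $\widehat M_b-\widehat M_a$ is a nonzero rational function, so it has finitely many zeros. It is negative if $\theta=\infty$. Otherwise
\[
(z+\theta)^2(\widehat M_b-\widehat M_a)(z)=\frac12\int_0^\infty(M_b-M_a)(s)\Big(\frac{z+\theta}{z+s}\Big)^2ds .
\]
The integrand is nondecreasing in $z$ for every $s$. So the difference cannot pass from positive to negative.
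\end{IEEEproof}

\head{Theorem 4} For every $K$ and every star in the sense of Definition 2, $\cC=\cR_{\rm st}$.
\begin{IEEEproof}
Both sets are compact, convex and closed under lowering rates. By Theorem 2 it suffices to prove, for all positive weights $\mu$,
\begin{equation}\label{goal}
\max_{R\in\cC}\mu\cdot R\le\max_{R\in\cR_{\rm st}}\mu\cdot R .
\end{equation}
We use induction on $K$. If $\cA=\emptyset$, each receiver can decode its side information from its own output. Then $\cC$ is the ordinary broadcast region \cite{bergmans}. This equals $\cR_{\rm st}$, because the layers are in their natural order and $J_j=L_j$. This covers $K=1$, and we assume $\cA\ne\emptyset$ from now on.

\emph{Step 1: Reduction of the weights.} Receiver $h$ can decode $W_i$ for every $i\in\cB\cup\cA_0$, and for $i\in\cB$ it needs no side information to do so. Likewise $j\in\cB$ can decode $W_i$ for $i\in\cB$ with $i>j$. In either case $W_i$ can be made part of the stronger receiver's message, which gives a code for the star with $i$ deleted. If the stronger receiver has weight at least $\mu_i$, this does not lower $\mu\cdot R$. Then \eqref{goal} follows by induction, with $L_i$ a single point.

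We may therefore assume that the numbers
\[
\nu_i=\mu_i-\mu_h\quad(i\in\cB\cup\cA_0),\qquad \nu_i=\mu_i\quad(i\in\cA\setminus\cA_0)
\]
are positive, and that $\nu_j$ increases with $j\in\cB$. Both sides of \eqref{goal} are continuous in $\mu$, so we may also assume that all $\nu_i$ are distinct.

\emph{Step 2: A family of upper bounds.} For $\tau=(\tau_j)_{j\in\cB}$ with $\tau_j\ge N_j$, define
\begin{align*}
F_h&=\mu_h\one_{N_h},& F_j&=\mu_j\one_{N_j}-\nu_j\one_{\tau_j}\quad(j\in\cB),\\
G_i&=\mu_i\one_{N_i}-\mu_h\one_{N_h}\quad(i<h),& G_k&=\nu_k\one_{N_k}\quad(k\in\cA),\qquad G_j=\nu_j\one_{\tau_j}\quad(j\in\cB),
\end{align*}
and
\[
\Phi(\tau)=\int_0^P\Big[\max_{j\in\cB\cup\{h\}}\widehat F_j(z)+\max_{i\ne h}\widehat G_i(z)\Big]dz .
\]
We claim that
\begin{equation}\label{dual}
\mu\cdot R\le\Phi(\tau)\quad\text{for all }R\in\cC,\ \text{ provided }\tau_j\text{ is nondecreasing in }j.
\end{equation}

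List the $F_j$ by increasing index. They are nonnegative and distinct. For $j'<j$ take $\theta=N_j$. Below $N_j$ we have $F_j=0$. On $[N_j,\tau_j)$ we have $F_j=\mu_j\ge F_{j'}$. From $\tau_j$ on, both equal $\mu_h$. So this list is ordered.

List the $G_i$ as $G_1,\dots,G_{h-1}$, followed by the others by increasing $\nu_i$. They are distinct, and the last is nonnegative. If the earlier of two indices is $i<h$, the later function minus $G_i$ is zero below $N_i$, negative at $N_i$, and nondecreasing afterward. If both indices exceed $h$, take $\theta$ to be the jump point of the later function. So this list is ordered too.

For $j\in\cB\cup\{h\}$ let $\cS_j=\cI\setminus\{j'\in\cB:j'>j\}$. For $i\ne h$ let $\cT_i$ be the set of indices in the second list up to and including $i$. Then $h\notin\cT_i$, and $\cT_j\subseteq\cS_j$ for $j\in\cB$. Up to $o(1)$,
\begin{align}
R_i&\le d_{i,\cT_i}(N_i),&&i<h\ \text{ or }\ i\in\cA,\label{c1}\\
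R_j&\le d_{j,\cS_j}(N_j),&&j\in\cB,\label{c2}\\
0&\le d_{j,\cT_j}(\tau_j)-d_{j,\cS_j}(\tau_j),&&j\in\cB,\label{c3}\\
R_h+\sum_{k\in\cA_0}R_k&\le f_{\cS_h}(N_h)-\sum_{i<h}d_{i,\cT_i}(N_h).\label{c4}
\end{align}
The first three are instances of \eqref{fano} and \eqref{sub}. The right side of \eqref{c4} equals $\frac1nI(W_h,W_\cA;Y(N_h)|W_\cB)$. So \eqref{c4} follows from Fano's inequality: given $W_\cB$ and $W_{\cA\setminus\cA_0}$, receiver $h$ can decode $W_h$ and then $W_{\cA_0}$.

Multiply \eqref{c1} by $\mu_i$ for $i<h$ and by $\nu_i$ for $i\in\cA$. Multiply \eqref{c2} by $\mu_j$, \eqref{c3} by $\nu_j$ and \eqref{c4} by $\mu_h$, and add everything. The left side is $\mu\cdot R$. By Lemma 2, the right side is the sum of the two expressions bounded in Lemma 3, one for $(F_j,\cS_j)$ and one for $(G_i,\cT_i)$. This proves \eqref{dual}.

\emph{Step 3: The best bound.} We minimize the continuous function $\Phi$ over all $\tau_j\ge N_j$, with no order constraint. Fix $k\in\cA$. For large $\tau_j$ we have $\widehat G_j<\widehat G_k$ on $[0,P]$, and $\Phi$ is then nondecreasing in $\tau_j$, whatever the other coordinates are. So a minimizer exists.

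Replace each $\tau_j$ by $\min_{j'\ge j}\tau_{j'}$. This does not increase any $\widehat F_j$. If $\tau_j$ changes, its new value is an unchanged $\tau_{j'}$ with $j'>j$, and $\widehat G_j\le\widehat G_{j'}$ both before and after. So the second maximum is unaffected. We thus obtain a minimizer $\tau$ to which \eqref{dual} applies.

By Lemma 3, $\widehat F_j$ attains the first maximum on an interval $J'_j$, and $\widehat G_i$ attains the second on an interval $L_i$, up to finitely many points. The intervals occur in list order, and an index that is never the unique maximizer gets a single point. Insert a single point $L_h$ above $L_{h-1}$, or at $0$ if $h=1$. Together with $\tau$, this is a layering.

The integrand of $\Phi$ is uniformly Lipschitz in $\tau$, and its maximizers are unique almost everywhere. By dominated convergence,
\[
\frac{\partial\Phi}{\partial\tau_j}=\frac{\nu_j}2\big[\phi_{\tau_j}(J'_j)-\phi_{\tau_j}(L_j)\big].
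\]
This is zero if $\tau_j>N_j$. If $\tau_j=N_j$, it is a right derivative and is nonnegative. In that case $F_j=\mu_h\one_{N_j}$, so $\widehat F_j<\widehat F_h$ and $J'_j$ is a point. Then $L_j$ must be a point too. In both cases $J'_j$ satisfies \eqref{balance}. Hence $J'_j=J_j$ for $j\in\cB$, and $J'_h=L_1\cup\dots\cup L_{h-1}\cup J_h$.

\emph{Step 4: The bound is attained.} Integrating over these intervals gives
\[
\Phi(\tau)=\sum_{i<h}\mu_ic_{N_i}(L_i)+\mu_hc_{N_h}(J_h)+\sum_{k\in\cA}\nu_kc_{N_k}(L_k)+\sum_{j\in\cB}\big[\mu_jc_{N_j}(J_j)-\nu_j\rho_j\big].
\]
This equals $\mu\cdot R^*$, where $R^*$ satisfies \eqref{st1}--\eqref{st3} with equality. It remains to check that $R^*\ge0$. For $j\in\cB$ this follows from $\tau_j\ge N_j$. For $h$, the inequality in \eqref{gp} gives
\[
c_{N_h}(J_h)+\sum_{j\in\cB}\rho_j\ge c_{N_h}(J_h)+\sum_{j\in\cB}\big[c_{N_h}(J_j)-c_{N_h}(L_j)\big]=\sum_{k\in\cA}c_{N_h}(L_k)\ge\sum_{k\in\cA_0}R^*_k .
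\]
So $R^*\in\cR_{\rm st}$, and \eqref{goal} follows from \eqref{dual}.
\end{IEEEproof}

\subsection{Application to Three Receivers}
For $K=3$, the 48 configurations with $a_{31}\le a_{21}$ are solved in \cite[Theorem 1]{aoj}. The other 16 include the 12 left open there. Write $C_i=c_{N_i}([0,P])$.

\head{Corollary 1} Let $K=3$, $a_{31}=1$ and $a_{21}=0$.
\begin{enumerate}
\item If $a_{32}=1$ and $a_{23}\le a_{13}$, then $\cC=\cR_{\rm tr}$.
\item If $a_{32}=a_{23}=0$, then $\cC=\cR_{\rm st}$ with $h=1$.
\item If $a_{32}=a_{23}=1$ and $a_{13}=0$, then $\cC$ is the union over $p\in[0,P]$ of the regions
$R_1\le c_{N_1}([0,p])$, $R_2\le c_{N_2}([p,P])$, $R_3\le C_3$, $R_1+R_3\le C_1$.
\item If $a_{32}=0$ and $a_{23}=1$, then $\cC=\cR^\star\cap\{\sum_{i\notin\cO_1}R_i\le C_1\}$. Here $\cR^\star$ is $\cR_{\rm st}$ for the star with $a_{13}=a_{31}=1$ only.
\end{enumerate}
\begin{IEEEproof}
The configurations in 1) are transitive, and those in 2) are stars.

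\emph{Case 3:} Given $W_3$, receivers 1 and 2 form an ordinary broadcast channel. Given $W_2$, receiver 1 can decode $W_1$ and then $W_3$. Together with $R_3\le C_3$, this is the converse. For achievability use the scheme $x_1(W_1,W_2\oplus W_3)+x_2(W_2\oplus W_3)$ from \cite{aoj}, with zero padding and powers $p$ and $P-p$. Receiver 2 treats $x_1$ as noise, and receiver 3 decodes the whole signal. Receiver 1 decodes both layers jointly. It needs $R_1<c_{N_1}([0,p])$ and $R_1+\max\{R_2,R_3\}<C_1$, and these hold in the interior of the stated region.

\emph{Case 4, converse:} Receiver 1 can decode $W_1,W_3,W_2$ in turn, which gives the sum constraint. By \eqref{fano} and \eqref{sub}, up to $o(1)$,
\[
R_1\le f_{\{1\}}(N_1),\quad R_2\le d_{2,\{1,2\}}(N_2),\quad R_3\le d_{3,\{2,3\}}(N_3),\quad d_{2,\{1,2\}}\le f_{\{2\}}.
\]
We show that $\mu\cdot R$ is at most its maximum over $\cR^\star$. Let $\nu_2=\mu_2-\mu_1$. By continuity, three ranges suffice.
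\begin{itemize}
\item If $\nu_2<0$, use $R_1+R_2\le C_1$ and $R_3\le C_3$. The resulting bound is attained with $L_3=[0,P]$.
\item If $0<\nu_2<\mu_3$, Step 2 above applies to the chains $\{1\}\subset\{1,2\}$ and $\{2\}\subset\{2,3\}$. It gives the same $\Phi$ as for $\cR^\star$, and Steps 3 and 4 apply.
\item If $\nu_2>\mu_3$, use $R_3\le C_3-d_{2,\{1,2\}}(N_3)$. Apply Lemma 3 to the chain $\{1\}\subset\{1,2\}$ and the list $\mu_1\one_{N_1}$, $\mu_2\one_{N_2}-\mu_3\one_{N_3}$. For some $p$ this gives $\mu\cdot R\le\mu_1c_{N_1}([0,p])+\mu_2c_{N_2}([p,P])+\mu_3c_{N_3}([0,p])$. This is attained with $L_3=[0,p]$ and $L_2=J_2=[p,P]$.
\end{itemize}

\emph{Case 4, achievability:} Take reliable codes for the star at rates that satisfy the sum constraint strictly. Add one coordinate so that all codewords have energy exactly $nP$. Lower $R_3$ by a small $\delta$ if it is positive. For each new message $w_3$, independently draw a uniform old message $\sigma(w_3)$ and a uniformly random rotation $\Theta(w_3)$. Send $\Theta(w_3)\,x(w_1,w_2,\sigma(w_3))$.

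Receiver 2 undoes the rotation. Receiver 3 looks for $w_3$ such that its old decoder, applied to $\Theta(w_3)^{-1}Y_3$, returns $\sigma(w_3)$. Each wrong $w_3$ passes with probability one over the number of old messages, so the union bound vanishes. At receiver 1, every codeword with a wrong $w_3$ is uniform on the sphere and independent of $Y_1$. The random coding bound for spherical codes rules all of them out when $\sum_{i\notin\cO_1}R_i<C_1$. Receiver 1 then knows $W_3$ and applies its old decoder.
\end{IEEEproof}

\section{Conclusion}
For any number of receivers, we have found the capacity region of the Gaussian broadcast channel for transitive side information, and for stars whose center knows only messages of weaker receivers. In the first case, the estimation errors of any code specify a layered XOR code that performs as well. In the second, the best auxiliary noise levels in the converse are the tuning parameters of an optimal dirty-paper code. The general problem for $K\ge4$ remains open. A small case not covered here consists of the two interleaved exchanging pairs $\{1,3\}$ and $\{2,4\}$.

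\begin{thebibliography}{99}
\bibitem{wu} Y. Wu, ``Broadcasting when receivers know some messages a priori,'' in \emph{Proc. IEEE ISIT}, 2007.
\bibitem{ks} G. Kramer and S. Shamai, ``Capacity for classes of broadcast channels with receiver side information,'' in \emph{Proc. IEEE ITW}, 2007.
\bibitem{tuncel} E. Tuncel, ``Slepian-Wolf coding over broadcast channels,'' \emph{IEEE Trans. Inf. Theory}, vol. 52, 2006.
\bibitem{ylx} J. W. Yoo, T. Liu, and F. Xue, ``Gaussian broadcast channels with receiver message side information,'' in \emph{Proc. IEEE ISIT}, 2009.
\bibitem{sc} J. Sima and W. Chen, ``Joint network and Gelfand-Pinsker coding for 3-receiver Gaussian broadcast channels with receiver message side information,'' arXiv:1407.8409, 2014.
\bibitem{aoj} B. Asadi, L. Ong, and S. J. Johnson, ``Optimal coding schemes for the three-receiver AWGN broadcast channel with receiver message side information,'' \emph{IEEE Trans. Inf. Theory}, vol. 61, 2015; arXiv:1411.5461.
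\bibitem{bk} Y. Birk and T. Kol, ``Informed-source coding-on-demand (ISCOD) over broadcast channels,'' in \emph{Proc. IEEE INFOCOM}, 1998.
\bibitem{costa} M. Costa, ``Writing on dirty paper,'' \emph{IEEE Trans. Inf. Theory}, vol. 29, 1983.
\bibitem{ods} T. J. Oechtering, H. T. Do, and M. Skoglund, ``Achievable rates for embedded bidirectional relaying in a cellular downlink,'' in \emph{Proc. IEEE ICC}, 2010.
\bibitem{gsv} D. Guo, S. Shamai, and S. Verd\'u, ``Mutual information and minimum mean-square error in Gaussian channels,'' \emph{IEEE Trans. Inf. Theory}, vol. 51, 2005.
\bibitem{gwsv} D. Guo, Y. Wu, S. Shamai, and S. Verd\'u, ``Estimation in Gaussian noise: Properties of the minimum mean-square error,'' \emph{IEEE Trans. Inf. Theory}, vol. 57, 2011.
\bibitem{bpps} R. Bustin, M. Payar\'o, D. P. Palomar, and S. Shamai, ``On MMSE properties and I-MMSE implications in parallel MIMO Gaussian channels,'' arXiv:1203.5638, 2012.
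\bibitem{ozarow} L. Ozarow, ``On a source-coding problem with two channels and three receivers,'' \emph{Bell Syst. Tech. J.}, vol. 59, 1980.
\bibitem{th} D. N. C. Tse and S. V. Hanly, ``Multiaccess fading channels. I. Polymatroid structure, optimal resource allocation and throughput capacities,'' \emph{IEEE Trans. Inf. Theory}, vol. 44, 1998.
\bibitem{la} C. T. Li and V. Anantharam, ``A unified framework for one-shot achievability via the Poisson matching lemma,'' \emph{IEEE Trans. Inf. Theory}, vol. 67, 2021; arXiv:1812.03616.
\bibitem{bergmans} P. Bergmans, ``A simple converse for broadcast channels with additive white Gaussian noise,'' \emph{IEEE Trans. Inf. Theory}, vol. 20, 1974.
\end{thebibliography}
\end{document}
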